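# THE SMALLEST RANKING AUDIT FOR POSITIVE TOLERANCES AND UNEQUAL TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exposure audit tests a ranking policy under finitely many attention curves. Its blind spot is the worst disparity that a passing policy can have under some other monotone curve. The fewest curves needed for blind spot $\beta$ were known when all targets equal $\frac12$ and the checks are exact. For unequal targets, the known bounds differ by an unbounded factor, and for checks with a tolerance $\delta>0$ the optimum was open even for equal targets. We bound the audit size by the piercing number of an explicit family of intervals. Using the Borsuk–Ulam theorem, we prove that this bound is exact for equal targets at every tolerance, and for arbitrary targets when the tolerance is large enough relative to their imbalance. For small $\beta$ and two groups, this condition is necessary up to a factor of four. For all targets and all $0\le\delta<\beta\le\frac14$, we determine the audit size up to absolute constants, and for rare groups we find its leading constant.

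## 1 INTRODUCTION

An auditor of a ranking system rarely knows how far down users read. Exposure fairness compares the attention that each group receives with a target share (Biega et al., 2018; Singh & Joachims, 2018), and the verdict can change with the assumed attention curve (Sapiezynski et al., 2019). Anonymous (2026) asked for the smallest number $q^\star$ of curves that must be checked to keep the disparity below a level $\beta$ under every monotone curve. For lists of length $k$, targets $p_1,\dots,p_m$ and exact checks, their Theorem 5 states that

$$N\Big(k,\frac{\beta}{2p_-}\Big)\le q^\star\le N\Big(k,\frac{\beta}{2p_+}\Big)\qquad(0\le\beta<p_-).\tag{1}$$

Here $p_+=\max_g\max(p_g,1-p_g)$, $p_-=\max_g\min(p_g,1-p_g)$, and $N$ is a block count recalled in Section 2.

What does (1) leave undecided? With targets $0.1$ and $0.9$ and $\beta=0.01$, it places $q^\star$ between about $5\log k$ and $45\log k$ for large $k$. The ratio grows without bound as the targets become more unequal, and the lower bound does not cover $\beta\ge p_-$. Practical checks also allow a tolerance $\delta>0$. There, Anonymous (2026, Appendix D.1) found the best single curve for equal targets and left the case of two or more curves open.

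We improve (1) in three ways.

1. **The exact audit size at positive tolerance.** We show that $q^\star$ is at most the piercing number $\tau$ of at most $2mk$ explicit intervals, with equality under an explicit condition (Theorem 1). The condition holds for equal targets at every tolerance, which settles the open problem (Corollary 2). It also yields exact audit sizes for unequal targets.
2. **Bounds that are uniform in the targets.** For exact checks and $\beta\le0.6p_-$, the upper bound in (1) can be replaced by three times the lower bound. For every tolerance and $\beta\le\frac14$, we find the order of $q^\star$ with absolute constants (Theorem 4). In the example above, about $9.4\log k$ curves suffice.
3. **Rare groups.** When the smaller shares and the tolerance are small compared with $\beta$, we give upper and lower bounds whose ratio tends to one, apart from rounding (Theorem 4(ii)).

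## 2 SETTING

**Curves.** The monotone attention curves form the set $\mathcal V_k=\{v\in\mathbb R_+^k: v_1\ge\dots\ge v_k,\ \sum_jv_j=1\}$. The prefix curve $u^r$ is uniform on the first $r$ positions. Each $v\in\mathcal V_k$ is a convex combination of prefix curves, with weights $r(v_r-v_{r+1})$ and $v_{k+1}=0$.

**Audits.** Groups may overlap and have targets $p_1,\dots,p_m\in(0,1)$. The occupancy vector $x\in[0,1]^k$ of a group lists the probabilities that each position shows one of its members. An *audit* is a finite set $\mathcal S\subset\mathcal V_k$. We say that $x$ *passes for target $\pi$* if $|\langle v,x\rangle-\pi|\le\delta$ for all $v\in\mathcal S$.

**Blind spots.** By Proposition C.9 of Anonymous (2026), the largest blind spot of $\mathcal S$ over all queries with the given targets equals

$$\max_{g\in[m],\,r\in[k]}\ \max\big\{|\langle u^r,x\rangle-p_g| : x\in[0,1]^k\text{ passes for }p_g\big\}.$$

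We take this expression as the *blind spot* of $\mathcal S$. Throughout, $0\le\delta<\beta$ and $\varepsilon=\beta-\delta$, and $q^\star$ is the smallest size of an audit with blind spot at most $\beta$.

Replacing $(x,\pi)$ by $(\mathbf 1-x,1-\pi)$ turns under-exposure into over-exposure. Let $\Pi$ consist of those numbers $p_g$ and $1-p_g$ that are smaller than $1-\beta$. Then the blind spot is at most $\beta$ if and only if

$$\langle u^r,x\rangle\le\pi+\beta\quad\text{for all }\pi\in\Pi,\ r\in[k]\text{ and all }x\text{ that pass for }\pi.\tag{2}$$

We write $p_0=1-p_+=\min_g\min(p_g,1-p_g)$.

**Block counts.** For $\gamma\ge1$, split $[k]$ into blocks $[c_i,d_i]$ by $c_1=1$, $d_i=\min(\lfloor\gamma c_i\rfloor,k)$ and $c_{i+1}=d_i+1$. Let $M(k,\gamma)$ be the number of blocks. The count in (1) is $N(k,\beta')=M\big(k,\frac{1+2\beta'}{1-2\beta'}\big)$.

## 3 THE SMALLEST AUDIT FOR GENERAL TARGETS AND TOLERANCES

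We first construct audits by piercing intervals and then state when they are optimal. The last subsection treats the remaining parameters. The appendix contains the proofs.

### 3.1 From curves to interval piercing

For real $z\in[1,k]$, the *cutoff curve* $u^z\in\mathcal V_k$ has entries $u^z_j=\frac1z\min\{1,\max(z-j+1,0)\}$. It describes a reader who stops partway through a result, and it is a prefix curve when $z$ is an integer. For $\pi\in\Pi$ and $r\in[k]$, define the *window*

$$I(\pi,r)=\Big[\,r\,\frac{1-\pi-\beta}{1-\pi-\delta},\ \ r\,\frac{\pi+\beta}{\pi+\delta}\,\Big].$$

Checking one cutoff curve with $z\in I(\pi,r)$ enforces (2) for the pair $(\pi,r)$ (Lemma A.1). Let $\tau$ be the fewest points that meet every window.

The classical greedy rule computes $\tau$. It selects the window with the smallest right endpoint, uses that endpoint, discards all windows containing it, and repeats. The selected windows are pairwise disjoint, so $\tau$ is also the largest number of pairwise disjoint windows.

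### 3.2 The exact audit size

**Theorem 1 (Number of curves needed).** *For all targets and all $0\le\delta<\beta$, there is an audit of $\tau$ cutoff curves with blind spot at most $\beta$, so $q^\star\le\tau$. If $\beta<p_0$ and*

$$\frac{1-2p_0}{p_0(1-p_0)}\,(\beta-\delta)\ \le\ \delta\Big(1-\frac{\beta}{p_0}\Big)^2,\tag{3}$$

*then $q^\star=\tau$ for every $k$.*

For any targets and any $0<\delta<p_0$, condition (3) holds on an interval of values $\beta>\delta$. For targets $0.4$ and $0.6$ with $\delta=0.05$, it holds up to at least $\beta=0.08$.

If $\Pi$ is nonempty and the other parameters are fixed, then as $k\to\infty$,

$$\tau=\frac{\log k}{\log\gamma}+O(1),\qquad\gamma=\min_{\pi\in\Pi}\frac{(\pi+\beta)(1-\pi-\delta)}{(\pi+\delta)(1-\pi-\beta)}.\tag{4}$$

This gives the value $9.4\log k$ quoted in the introduction. When all targets equal $\frac12$, the left side of (3) vanishes, and the theorem covers every tolerance.

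**Corollary 2 (Equal targets at every tolerance).** *If all targets equal $\frac12$ and $0\le\delta<\beta<\frac12$, then*

$$q^\star=N\Big(k,\frac{\beta-\delta}{1-4\beta\delta}\Big).$$

*Consequently, let $1\le q<k$, and let $\beta_0$ be the smallest blind spot of $q$ curves under exact checks. At tolerance $\delta<\frac12$, the smallest blind spot of $q$ curves is exactly*

$$\frac{\beta_0+\delta}{1+4\beta_0\delta}.$$

Anonymous (2026, Proposition D.10) attained this value with reweighted endpoint curves, and proved the lower bound $\beta_0+\delta(1-2\beta_0)$. Corollary 2 shows that their construction is optimal for all $k$, $q$ and $\delta$. For $k=10$, $q=5$ and $\delta=0.01$, their bounds are $\frac{11}{120}$ and $\frac4{43}$, and the optimum is $\frac4{43}$.

For unequal targets, some condition like (3) is needed.

**Proposition 3 (Piercing can be suboptimal at small tolerance).** *Fix targets $p<\frac12$ and $1-p$, and fix the ratio $\delta/\beta$ so that $(1-2p)(\beta-\delta)>2p\delta$. For every large $k$, there is $\beta=\Theta(1/k)$ for which $q^\star<\tau$.*

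As $\beta\to0$, condition (3) becomes $(1-2p)(\beta-\delta)\le p(1-p)\delta$. The two thresholds therefore differ by the factor $\frac2{1-p}\le4$.

### 3.3 Bounds for every target

Up to constants, the targets and the tolerance enter only through

$$\rho=\frac{\beta-\delta}{p_-+\delta}.$$

**Theorem 4 (Audit size, uniformly in the targets).** *The following hold for all targets and all $k$.*

*(i) If $\delta=0$ and $\beta\le0.6\,p_-$, then*
$$N\Big(k,\frac\beta{2p_-}\Big)\le q^\star\le3N\Big(k,\frac\beta{2p_-}\Big).$$

*(ii) If $\beta\le\frac14$ and $\rho\ge1$, then*
$$H\le q^\star\le\Big\lceil\Big(1+\frac1\rho\Big)H\Big\rceil,\qquad H=\frac{(p_-+\delta)\log(k+1)}{-\log(1-p_--\beta)}.$$

*(iii) If $\beta\le\frac14$, then, with absolute implied constants,*
$$q^\star=\Theta\Big(1+\frac{\log(1+k\rho)}{\rho}\Big).$$

The most balanced group thus determines the order of $q^\star$, and $p_+$ plays no role in it. The upper bound in (ii) uses staircase curves. They are needed because the piercing construction uses on the order of $\log k/\log\rho$ curves for large $\rho$, whereas the optimum is of order $\log k/\rho$.

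## 4 RELATED WORK

The closest work is Anonymous (2026). We take from it the model, the reduction to a single occupancy vector, and the use of geometric chains of depths. The lower bound in Theorem 4(i), the case $\delta=0$ of Corollary 2, its case $q=1$, and its upper bound are also theirs. Their lower bound for exact checks counts dimensions in the span of the checked curves. At positive tolerance the blind spot depends on the individual curves as well as their span, and our argument works with the individual checks.

Blind spots are a problem of optimal recovery (Micchelli & Rivlin, 1977), and a tolerance corresponds to bounded observation error (Plaskota, 1996; Ettehad & Foucart, 2020). Unequal targets lead to non-symmetric convex sets, for which Novak (1995), Krieg et al. (2024) and Ullrich (2026) prove general inequalities between widths. In other auditing models, Verma et al. (2026) bound the unfairness that a classifier can hide from a finite audit set. Fitas (2026) serves a whole range of search widths with one normalized envelope, an idea related to our staircase curves.

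Our tools are classical. The equality of piercing and packing numbers for intervals is due to Gallai (see Aharoni et al., 2016). The Borsuk–Ulam theorem is a standard source of lower bounds for widths (Pinkus, 1985), and Tardos (1995) and Kaiser (1997) brought topological methods to piercing problems. Lemma C.2 uses the Carathéodory-type bound on the support of a vertex of a polytope.

## 5 LIMITATIONS AND CONCLUSION

The smallest audit is now known exactly for equal targets at every tolerance, and for arbitrary targets under condition (3). For $\beta\le\frac14$, it is always known up to absolute constants.

We do not obtain the exact value for unequal targets outside (3), which includes exact checks. For $\delta=0$, letting $k\to\infty$ and then $\beta\to0$, the bounds (1) and (4) confine $\beta q^\star/\log k$ to $[p_-/2,\ p_-(1-p_-)]$. The ratio of these endpoints is below two, against $p_+/p_-$ in (1), but the constant remains open. As in the earlier work, attention is assumed to depend only on position.

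## APPENDIX ROADMAP

| Appendix | Contents |
|---|---|
| A | Cutoff curves, the upper bound of Theorem 1, formula (4), and restriction to a set of depths |
| B | The lower bound of Theorem 1, Corollary 2, and Proposition 3 |
| C | Theorem 4 |

## A CUTOFF CURVES AND CHAINS OF DEPTHS

**Lemma A.1 (One cutoff per window suffices).** *If $z\in I(\pi,r)\cap[1,k]$, $x\in[0,1]^k$ and $\langle u^z,x\rangle\le\pi+\delta$, then $\langle u^r,x\rangle\le\pi+\beta$.*

*Proof.* Put $X(t)=t\langle u^t,x\rangle$. Both $X(t)$ and $t-X(t)$ are nondecreasing. If $z\ge r$, then $X(r)\le(\pi+\delta)z\le(\pi+\beta)r$. If $z\le r$, then $r-X(r)\ge(1-\pi-\delta)z\ge(1-\pi-\beta)r$. □

Since $r\in I(\pi,r)$, a piercing point can be moved to the nearest point of $[1,k]$ without leaving any window. Lemma A.1 and (2) therefore give $q^\star\le\tau$.

A *$\gamma$-chain* is an increasing sequence in $[k]$ whose consecutive ratios exceed $\gamma$. The left endpoints of the blocks form one, and no block holds two members of a chain. Hence $M(k,\gamma)$ is the largest size of a $\gamma$-chain (Anonymous, 2026, Lemma D.2).

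**Lemma A.2 (Size of the block count).** *For $s>0$,*
$$\frac{\log(1+sk)}{\log(1+s)}-1\le M(k,1+s)\le\frac{\log(1+sk)}{\log(1+s/2)}.$$

*Proof.* Continue the recursion $c_{i+1}=c_i+\lfloor sc_i\rfloor+1$ beyond $k$, and put $w_i=1+sc_i$. Then $w_1=1+s$ and $w_i/2\le c_{i+1}-c_i\le w_i$, so $1+s/2\le w_{i+1}/w_i\le1+s$. With $M=M(k,1+s)$, we have $w_M\le1+sk<w_{M+1}$, and both bounds follow. □

*Proof of (4).* The endpoints of each window have ratio at least $\gamma$, so the points $\gamma^i$ with $0\le i\le\lceil\log_\gamma k\rceil$ meet all windows. For a minimizing $\pi$, the windows at the depths of a $\gamma$-chain are disjoint. Thus $\tau\ge M(k,\gamma)$, and Lemma A.2 applies. □

For the lower bounds, fix depths $r_0<\dots<r_q$ in $[k]$. Call $f\in\mathbb R^{q+1}$ *$\pi$-admissible* if both sequences $r_j(\pi+f_j)$ and $r_j(1-\pi-f_j)$ are nonnegative and nondecreasing.

**Lemma A.3 (Restriction to a set of depths).**

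*(i) Each $v\in\mathcal V_k$ determines a linear form $\ell_v$ on $\mathbb R^{q+1}$, with nonnegative coefficients summing to one, such that the following holds. For every $\pi$ and every $\pi$-admissible $f$, some $x\in[0,1]^k$ satisfies $\langle u^{r_j},x\rangle=\pi+f_j$ for all $j$ and $\langle v,x\rangle=\pi+\ell_v(f)$ for all $v$.*

*(ii) If $0\le\theta<1$ and all ratios $r_j/r_{j-1}$ are at least $\frac{1+\theta}{1-\theta}$, then every $f$ with $\|f\|_\infty\le\theta\min(\pi,1-\pi)$ is $\pi$-admissible.*

*Proof.* (i) Let $x$ equal $\pi+f_0$ up to position $r_0$ and $\pi+f_q$ after position $r_q$. On $(r_{j-1},r_j]$, let it equal
$$\pi+\frac{r_jf_j-r_{j-1}f_{j-1}}{r_j-r_{j-1}}.$$
Admissibility gives $x\in[0,1]^k$. If $r=(1-s)r_{j-1}+sr_j$ with $s\in[0,1]$, then
$$\langle u^r,x\rangle-\pi=\frac{(1-s)r_{j-1}f_{j-1}+sr_jf_j}{r}.$$
For $r\le r_0$ this deviation is $f_0$, and for $r\ge r_q$ it is $f_q$. In each case it is an average of coordinates of $f$, with weights independent of $\pi$ and $f$. Writing $v$ as a convex combination of prefix curves defines $\ell_v$.

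(ii) We have $r_j(\pi+f_j)\ge r_j\pi(1-\theta)\ge r_{j-1}\pi(1+\theta)\ge r_{j-1}(\pi+f_{j-1})\ge0$. The other sequence is treated in the same way. □

## B THE EXACT AUDIT SIZE

The lower bound assigns violating occupancy vectors to the points of a $q$-dimensional sphere. A point may receive several of them, but they are close enough that no check rejects two of them on opposite sides. If $q$ checks rejected them all, we would obtain an odd map that contradicts the Borsuk–Ulam theorem.

### B.1 Two amplitudes

For $0\le\delta<\beta<p_0$, put

$$K_+=\frac{p_++\delta}{p_0-\delta},\qquad K_-=\frac{p_+-\delta}{p_0+\delta},\qquad h_\pm=\max(0,K_\pm\varepsilon-\delta),\qquad\theta=\frac{p_+\varepsilon}{p_+^2-\beta\delta}.$$

Then $1/K_+\le K_-\le K_+$, $h_-\le h_+$ and $0<\theta<1$. Write $\Delta=1-2p_0=p_+^2-p_0^2$.

**Lemma B.1 (Bounds on the amplitudes).** *Suppose that*
$$\frac{\Delta\,\varepsilon}{p_0p_+}\le\delta\Big(1+\frac\delta{p_0}\Big)\Big(1-\frac\beta{p_0}\Big)^2.\tag{5}$$
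*Then $h_+\le p_0\theta$, and*
$$h_\pm+\delta\ge K_\pm\varepsilon,\qquad h_+-\delta\le\frac{\varepsilon}{K_+K_-}\le\varepsilon,\qquad h_--\delta\le\frac\varepsilon{K_+^2}.\tag{6}$$

*Proof.* The first inequality in (6) holds by definition. The upper bounds are trivial when the amplitude is zero, so it suffices to prove them with $K_\pm\varepsilon-\delta$ in place of $h_\pm$.

Since $\delta<\beta$, condition (5) implies $\Delta\varepsilon\le\delta p_+(p_0-\beta)$. Hence $2\delta(p_0-\beta)-\Delta\varepsilon\ge\Delta\varepsilon/p_+$, and

$$K_+\varepsilon-2\delta=\varepsilon-\frac{2\delta(p_0-\beta)-\Delta\varepsilon}{p_0-\delta}\le\varepsilon-\frac{\Delta\varepsilon}{p_+(p_0-\delta)}\le\varepsilon-\frac{\Delta\varepsilon}{p_+^2-\delta^2}=\frac\varepsilon{K_+K_-}.$$

Multiplying by $K_-/K_+\le1$ gives $K_-\varepsilon-2\delta\le\varepsilon/K_+^2$. This proves (6).

For the remaining claim, put $\mu=\beta/p_0$, $\eta=\delta/p_0$, $e=\mu-\eta$ and $s=\mu\eta\le\eta$. Define
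$$F(t)=\frac{(t+\eta)e}{1-\eta}-\eta,\qquad G(t)=\frac{te}{t^2-s}.$$
We must show $F(t)\le G(t)$ at $t=p_+/p_0\ge1$. The identities $1-F(1)=\frac{(1+\eta)(1-\mu)}{1-\eta}$ and $1-G(1)=\frac{(1+\eta)(1-\mu)}{1-s}$ give
$$G(1)-F(1)=\frac{\eta(1+\eta)(1-\mu)^2}{(1-\eta)(1-s)}.$$
Moreover, $F(t)-F(1)=\frac{(t-1)e}{1-\eta}$. Using $t+s\le t(1+s)$ and $t^2-s\ge t^2(1-\eta)$, we also have
$$G(1)-G(t)=\frac{(t-1)e\,(t+s)}{(1-s)(t^2-s)}\le\frac{(t-1)e\,(1+s)}{t(1-s)(1-\eta)}.$$
Since $1-s+(1+s)/t\le1+1/t$, these two increments sum to at most $\frac{(t-1/t)e}{(1-\eta)(1-s)}$. As $t-1/t=\Delta/(p_0p_+)$, condition (5) says that this is at most $G(1)-F(1)$. □

### B.2 Proof of the lower bound in Theorem 1

Let an audit have $q<\tau$ curves. Choose pairwise disjoint windows $I(\pi_l,r_l)=[L_l,R_l]$, $l=0,\dots,q$, ordered from left to right, so that $r_0<\dots<r_q$.

If $p_0=\frac12$, then (5) holds for every $\beta$. If $p_0<\frac12$, then (3) forces $\delta>0$, so (5) holds strictly. We may therefore increase $\beta$ slightly while preserving (5), $\beta<p_0$ and the disjointness of the windows. From now on, $\beta$ and all derived quantities refer to the increased value. It suffices to show that the blind spot is at least $\beta$.

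*Step 1: one peak for each window.* Put $a_l=\pi_l+\delta$ and $b_l=1-a_l$, so that $R_l=r_l(1+\varepsilon/a_l)$ and $L_l=r_l(1-\varepsilon/b_l)$. Define $S^l,T^l\in\mathbb R^{q+1}$ by

$$S^l_j=\min\Big\{a_l\Big(\frac{R_l}{r_j}-1\Big),\ b_l\Big(1-\frac{L_l}{r_j}\Big)\Big\},\qquad T^l_j=\delta+S^l_j.$$

Then $S^l_l=\varepsilon$ and $T^l_l=\beta$. The sequences
$$r_j(\pi_l+T^l_j)=\min\{a_lR_l,\ r_j-b_lL_l\},\qquad r_j(1-\pi_l-T^l_j)=\max\{r_j-a_lR_l,\ b_lL_l\}\tag{7}$$
are nondecreasing, and the second is positive.

For $l<n$, put $\kappa=a_l/b_n$, which lies in $[1/K_-,K_+]$. Because $R_l<L_n$,
$$S^l_j+\kappa S^n_j\le\frac{a_l(R_l-L_n)}{r_j}\le0\quad\text{for all }j.\tag{8}$$
For $j\ge n$, we also have
$$S^l_j\le a_l(L_n/r_n-1)=-\kappa\varepsilon.\tag{9}$$
Taking $j=l$ in (8) gives $S^n_l\le-\varepsilon/\kappa$. Applying these bounds to all pairs shows that
$$S^l_j\le-\varepsilon/K_+\quad\text{whenever }j\ne l.\tag{10}$$

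*Step 2: a sphere of violations.* Let $\Sigma=\{\xi\in\mathbb R^{q+1}:\|\xi\|_\infty=1\}$, and call $l$ *active* at $\xi$ if $|\xi_l|=1$. For active $l$, define

$$y^l_j=\begin{cases}h_-\xi_j,&j<l,\\ h_+\xi_j,&j\ge l,\end{cases}\qquad\qquad f^l(\xi)=\xi_l\max(T^l,\ \xi_ly^l),$$

where the maximum is taken coordinatewise. The map $f^l$ is continuous on the compact set where $l$ is active, and $f^l(-\xi)=-f^l(\xi)$.

Disjointness of the windows gives
$$\frac{r_{j+1}}{r_j}>\frac{1+\varepsilon/a_j}{1-\varepsilon/b_{j+1}}\ge\frac{(p_++\beta)(p_+-\delta)}{(p_++\delta)(p_+-\beta)}=\frac{1+\theta}{1-\theta}.$$
Since $h_+\le p_0\theta$, Lemma A.3(ii) shows that $\xi_ly^l$ is $\pi_l$-admissible. Maxima and minima of nondecreasing sequences are nondecreasing, so by (7) the vector $\xi_lf^l(\xi)$ is $\pi_l$-admissible too. Its coordinate $l$ is at least $\beta$.

Let $\ell_1,\dots,\ell_q$ be the forms that Lemma A.3(i) assigns to the checked curves. The proof is complete once we find $\xi$ and an active $l$ with
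$$|\ell_i(f^l(\xi))|\le\delta\quad\text{for all }i\in[q].\tag{11}$$

*Step 3: violations at the same point are close.* Let $l<n$ both be active at $\xi$, and let $\kappa=a_l/b_n$. We claim that
$$\|f^l(\xi)-\kappa f^n(\xi)\|_\infty\le(1+\kappa)\delta.\tag{12}$$
We first derive three coordinatewise inequalities from (6).

(a) *$S^l_j\le\kappa(\delta+\xi_ly^n_j)$.*

- For $j=l$, the right side is $\kappa(\delta+h_-)\ge\kappa K_-\varepsilon\ge\varepsilon$.
- For $j<n$ with $j\ne l$, it is at least $\kappa(\delta-h_-)\ge-\kappa\varepsilon/K_+^2\ge-\varepsilon/K_+$, and (10) applies.
- For $j\ge n$, it is at least $\kappa(\delta-h_+)\ge-\kappa\varepsilon$, and (9) applies.

(b) *$\kappa S^n_j\le\delta+\xi_ny^l_j$.*

- For $j=n$, the right side is $\delta+h_+\ge K_+\varepsilon\ge\kappa\varepsilon$.
- For $j\ne n$, (10) gives $\kappa S^n_j\le-\varepsilon/(K_+K_-)\le\delta-h_+$.

(c) *$|y^l_j-\kappa y^n_j|\le(1+\kappa)\delta$.* The left side is at most $|h-\kappa h'|$, where $(h,h')$ is $(h_-,h_-)$, $(h_+,h_-)$ or $(h_+,h_+)$.

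- In all three cases, $h-\delta\le\varepsilon\le\kappa(h'+\delta)$.
- If $h=h_+$, then $\kappa(h'-\delta)\le K_+\varepsilon\le h+\delta$.
- If $h=h'=h_-$, then $\kappa(h'-\delta)\le\varepsilon/K_+\le K_-\varepsilon\le h+\delta$.

Now fix $j$. Either $f^l_j\le y^l_j$, or $\xi_l=1$ and $f^l_j=T^l_j$. Likewise, either $-f^n_j\le-y^n_j$, or $\xi_n=-1$ and $-f^n_j=T^n_j$. The four combinations are covered by (c), (a), (b) and (8), and each gives $f^l_j-\kappa f^n_j\le(1+\kappa)\delta$. Applying this at $-\xi$ gives the opposite inequality and proves (12).

*Step 4: an odd map.* If $q=0$, then (11) is vacuous. Let $q\ge1$, and suppose that (11) always fails. By compactness, there is $\delta'>\delta$ such that $\max_i|\ell_i(f^l(\xi))|\ge\delta'$ for all $\xi$ and all active $l$. The sets
$$C_i=\{\xi\in\Sigma:\ \ell_i(f^l(\xi))\ge\delta'\text{ for some active }l\}$$
are closed, and the sets $C_i$ and $-C_i$ together cover $\Sigma$.

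Moreover, $C_i\cap-C_i=\emptyset$. A common point would have two distinct active indices at which $\ell_i$ takes a value at least $\delta'$ and a value at most $-\delta'$. Ordering them as $l<n$ gives $|\ell_i(f^l-\kappa f^n)|\ge(1+\kappa)\delta'$. This contradicts (12), because $\ell_i$ is an average of coordinates.

Put $\phi_i(\xi)=\operatorname{dist}(\xi,-C_i)-\operatorname{dist}(\xi,C_i)$, with $\phi_i=0$ if $C_i$ is empty. Then $\phi:\Sigma\to\mathbb R^q$ is continuous and odd, and it has no zero. But $\Sigma$ is antipodally homeomorphic to $S^q$, and the Borsuk–Ulam theorem states that every continuous odd map $S^q\to\mathbb R^q$ has a zero (Matoušek, 2003). This contradiction proves (11). □

### B.3 Equal targets, and the need for a condition

*Proof of Corollary 2.* Here $\Pi=\{\frac12\}$. The windows at depths $r<r'$ are disjoint exactly when $r'/r$ exceeds
$$\frac{(1+2\beta)(1-2\delta)}{(1-2\beta)(1+2\delta)}=\frac{1+2\beta'}{1-2\beta'},\qquad\text{where }\beta'=\frac{\beta-\delta}{1-4\beta\delta}.$$
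Thus $q^\star=\tau=N(k,\beta')$. The case $\delta=0$ shows that $N(k,\beta')\le q$ if and only if $\beta'\ge\beta_0$, and $0<\beta_0<\frac12$ because $1\le q<k$. Solving $\beta'\ge\beta_0$ for $\beta$ gives the second claim. □

*Proof of Proposition 3.* With $\sigma=\delta/\beta$, the hypothesis reads $\sigma<1-2p$. Choose $\lambda<1$ with $\lambda(1-p)>(1+\sigma)/2$, and choose $\beta$ so that $\varepsilon=\lambda p(1-p)/k$. The endpoints of $I(p,r)$ have ratio $1+\lambda/k+O(k^{-2})$, which is below $k/(k-1)$ for large $k$. These $k$ windows are then disjoint, so $\tau\ge k$.

Put $s=(k-1)\varepsilon/(p+\delta)$, which tends to $\lambda(1-p)<1$, and put $z_\pm=k-1\pm s$. Check the $k-1$ curves $u^1,\dots,u^{k-3},u^{z_-},u^{z_+}$. Let $x$ pass for $p$, and write $f_r=\langle u^r,x\rangle-p$.

Clearly $|f_r|\le\delta$ for $r\le k-3$. Since $z_+\in I(p,k-1)$ and $z_-\in I(1-p,k-1)$, Lemma A.1 gives $|f_{k-1}|\le\beta$. For $r=k-1\pm1$, we have $z_\pm u^{z_\pm}=sr\,u^r+(1-s)(k-1)u^{k-1}$, and hence
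$$|f_r|\le\delta+\frac{(1-s)(k-1)}{sr}(\beta+\delta).$$
By the choice of $\lambda$, the fraction is below $\frac{1-\sigma}{1+\sigma}=\frac{\beta-\delta}{\beta+\delta}$ for large $k$. So $|f_r|\le\beta$ at all depths, and $q^\star\le k-1$. □

## C BOUNDS FOR EVERY TARGET

In this appendix, $p=p_-$, $a=p+\delta$ and $A=p+\beta$. Thus $\rho=\varepsilon/a$ and $A=(1+\rho)a$. The hypotheses of Theorem 4 give $A<1$, so $p\in\Pi$ and $q^\star\ge1$. Every $\pi\in\Pi$ satisfies $\pi\le p$ or $1-\pi\le p$.

**Lemma C.1 (Small relative margins).** *If $\rho<1$, then $q^\star\le M(k,1+\rho)$. If $\varepsilon<s:=\min(a,1-a)$, then $q^\star\ge M\big(k,\frac{s+\varepsilon}{s-\varepsilon}\big)$.*

*Proof.* A window $I(\pi,r)$ contains $[r,(1+\rho)r]$ if $\pi\le p$, and it contains $[(1-\rho)r,r]$ if $1-\pi\le p$. We show that the right endpoints $d_i$ of the blocks with ratio $1+\rho$ meet both intervals.

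Let $r\in[c_i,d_i]$. The first interval contains $d_i$, and so does the second if $r=d_i$. If $r<d_i$, then $i\ge2$ because $d_1=1$, and $r-d_{i-1}\le d_i-c_i\le\rho r$. The second interval then contains $d_{i-1}$. Hence $q^\star\le\tau\le M(k,1+\rho)$.

The lower bound is the chain argument of Anonymous (2026, Theorem D.5), centered at $a$. Take an audit of $q$ curves and an $\frac{s+\varepsilon}{s-\varepsilon}$-chain of $q+1$ depths. It remains a chain when $\varepsilon$ is replaced by a slightly larger $\varepsilon'<s$. The $q$ forms of Lemma A.3 vanish on some $f\ne0$, which we scale so that $\max_jf_j=\|f\|_\infty=\varepsilon'$. By Lemma A.3(ii), $f$ is $a$-admissible, so $f+\delta\mathbf 1$ is $p$-admissible. Every form takes the value $\delta$ on this vector, and one of its coordinates exceeds $\beta$. The blind spot therefore exceeds $\beta$. □

**Lemma C.2 (Counting the support of a vertex).** *If $A<1$, then $q^\star\ge H$.*

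*Proof.* Starting from $k$, iterate $r\mapsto\lceil(1-A)r\rceil-1$ until zero is reached. This gives $0=r_0<r_1<\dots<r_n=k$ with
$$t_j:=1-r_{j-1}/r_j\in(A,\ A+1/r_j].$$
Take an audit of $q$ curves with blind spot at most $\beta$. For $y\in\mathbb R^n$, let $x(y)$ equal $y_j$ on $(r_{j-1},r_j]$. Define
$$Y=\{y\ge0:\ \langle v,x(y)\rangle=a\text{ for every checked }v\},$$
which contains $a\mathbf 1$.

If $y\in Y\cap[0,1]^n$, then $x(y)$ passes for $p$. Hence $t_jy_j\le\langle u^{r_j},x(y)\rangle\le A$, and so $y_j<1$ for all $j$. It follows that $Y\subset[0,1]^n$, since otherwise a segment in $Y$ starting at $a\mathbf 1$ would contain a point whose largest coordinate is exactly one.

Thus $Y$ is a polytope, and $\sum_jt_jy_j$ is maximized at a vertex. A vertex has at most $q$ nonzero coordinates, each contributing at most $A$. Comparison with $a\mathbf 1$ gives
$$a\sum_jt_j\le qA.\tag{13}$$

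Put $c=A/\log\frac1{1-A}\le1$. For $r\ge1$, the function $t\mapsto t-c\log\frac{r+1}{(1-t)r+1}$ is concave. It is nonnegative at $t=A$, because $(1-A)r+1\ge(1-A)(r+1)$. At $t=A+1/r$, it equals $\frac1r-c\log(1+\frac1r)\ge0$. Therefore $t_j\ge c\log\frac{r_j+1}{r_{j-1}+1}$, and $\sum_jt_j\ge c\log(k+1)$. With (13), this gives $q\ge H$. □

**Lemma C.3 (Staircase curves).** *If $\beta\le\frac14$ and $\rho\ge1$, then $q^\star\le\lceil(1+1/\rho)H\rceil$.*

*Proof.* The hypotheses give $p\le\beta$, so every $\pi\in\Pi$ satisfies $\pi\le p$. They also give $A\le\frac12$, and hence $\Gamma:=\frac1{1-A}\le2\le A/a$.

For real $c\ge1$, let $w=1$ on $(0,c]$ and $w=\Gamma^{-i}$ on $(c\Gamma^{i-1},c\Gamma^i]$ for $i\ge1$. Then $tw(t)\le c$ for all $t>0$. Since $w(t/\Gamma)=\Gamma w(t)$ for $t>c$, we have
$$\int_{r/\Gamma}^rw=Ac\qquad(r\ge c).$$
Define $d$ by $\int_0^dw=Ac/a$, and put $\nu=1/a-1/A$. Each step after $c$ has mass $Ac$, so $d$ lies $\nu$ steps beyond $c$, with the last step possibly partial. Convexity of $t\mapsto\Gamma^t$ gives $d\ge c\Gamma^\nu$. Check the monotone curve whose entry $j\in[k]$ is proportional to the integral of $w$ over $(j-1,j]\cap(0,d]$.

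Let $x$ pass for $\pi\in\Pi$, and view $x$ as a step function on $(0,k]$. For an integer $r\in[c,\min(d,k)]$, the check gives
$$\int_0^rwx\le(\pi+\delta)\frac{Ac}a.\tag{14}$$
Suppose that $\langle u^r,x\rangle>\pi+\beta$. Since $w$ is positive and nonincreasing and $0\le x\le1$, moving the mass of $x$ to the end of $(0,r]$ shows that
$$\int_0^rwx>\int_{(1-\pi-\beta)r}^rw\ \ge\ Ac-(p-\pi)\,r\,w(r/\Gamma)\ \ge\ Ac-(p-\pi)\Gamma c\ \ge\ (\pi+\delta)\frac{Ac}a.$$
This contradicts (14). One curve therefore enforces (2) at all depths in $[c,c\Gamma^\nu]$.

Taking $c=1,\Gamma^\nu,\Gamma^{2\nu},\dots$ covers $[k]$ with at most $\big\lceil\frac{\log(k+1)}{\nu\log\Gamma}\big\rceil$ curves. Since $1/\nu=a(1+1/\rho)$, this is the stated bound. □

*Proof of Theorem 4.* (i) Here $N(k,\frac\beta{2p})=M(k,\frac{1+\rho}{1-\rho})$, so Lemma C.1 gives the lower bound. For $\rho\le0.6$, we have $(1+\rho)^2(1-\rho)\ge1$, that is, $(1+\rho)^3\ge\frac{1+\rho}{1-\rho}$. Keeping every third member of a $(1+\rho)$-chain thus leaves a $\frac{1+\rho}{1-\rho}$-chain. Hence $q^\star\le M(k,1+\rho)\le3M(k,\frac{1+\rho}{1-\rho})$.

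(ii) Combine Lemmas C.2 and C.3.

(iii) Write $Q=\log(1+k\rho)/\rho$.

*Upper bound.* If $\rho<1$, Lemmas C.1 and A.2 give $q^\star\le3Q$. If $\rho\ge1$, then $H\le\log(k+1)/(1+\rho)$, and Lemma C.3 gives $q^\star\le1+Q$.

*Lower bound.* We have $a<A\le\frac34$. If $\rho<\frac16$, then $s=\min(a,1-a)\ge a/3$, so
$$\frac{s+\varepsilon}{s-\varepsilon}\le\frac{1+3\rho}{1-3\rho}\le1+12\rho.$$
Lemmas C.1 and A.2 then give $q^\star\ge Q/12-1$.

If $\rho\ge\frac16$, we use $-\log(1-A)\le2A$ and $\log(1+k\rho)\le\log(k+1)+\rho$. Lemma C.2 gives
$$q^\star\ge\frac{\log(k+1)}{2(1+\rho)}\ge\frac{\log(k+1)}{14\rho}\ge\frac{Q-1}{14}.$$
Together with $q^\star\ge1$, either bound implies $q^\star\ge(1+Q)/25$. □
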